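# LOWER BOUNDS FOR D.C. FORMULATIONS OF THE WEAKLY EFFICIENT SET OF A VECTOR AFFINE FRACTIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muu and Tuyen described the weakly efficient set of an affine fractional program with $p$ criteria by bilinear constraints in $p-1$ extra variables, and asked for a description by d.c. functions. We study suitably normalized problems and d.c. constraints whose violation bounds the $\theta$-th power of the efficiency gap, with a constant depending only on $p$. The bilinear description gives $\theta=1$, and $\theta=2$ is attainable without extra variables. We prove that for every fixed $\theta\in[1,2)$ the number of extra variables must grow linearly with $p$. For $\theta=1$ and all $p\ge4$, at least $p/200$ are necessary, even when the feasible set is a simplex.

*Key words and phrases.* Affine fractional criteria, weakly efficient set, d.c. constraint, bilinear programming, lower bound.

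## 1. Introduction

Let $X\subset\mathbb R^n$ be a polytope. We are concerned with the problem

$$(VP)\qquad V\min\Big\{F(x)=\Big(\frac{a_1(x)}{b_1(x)},\dots,\frac{a_p(x)}{b_p(x)}\Big)\ \Big|\ x\in X\Big\},$$

where the $a_i$ and $b_i$ are affine and $b_i>0$ on $X$. A point $x\in X$ is *weakly efficient* if no feasible point improves all the criteria. It is *efficient* if no feasible point improves one criterion without worsening another. These points form the sets $WE(F,X)$ and $E(F,X)$.

For linear criteria, $WE(F,X)$ is cut out of $X$ by one reverse convex inequality. Descriptions of this kind allow one to optimize over efficient sets by d.c. (difference of convex) programming [1]. For affine fractional criteria, Malivert [10] characterized efficiency by means of a vector of weights. Tuyen and Muu [14] derived from this a biconvex description of $WE(F,X)$. Muu and Tuyen [11] obtained a bilinear one, in which $p-1$ free weights are added to the variable $x$. A smooth reformulation by regularization was given later in [7], and polynomial approximations of the weakly efficient set are studied in [6].

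Muu and Tuyen [11, Section 1] also raised the question of describing these sets by d.c. or saddle functions, as in the linear case. We deal with the d.c. part. For $WE(F,X)$ mere existence is easy, because the squared distance to any closed set is d.c. [3]. But squaring has a price. A point that satisfies such a constraint with tolerance $\varepsilon$ is only known to be weakly efficient up to about $\sqrt\varepsilon$, whereas the bilinear constraints give about $\varepsilon$. It is therefore natural to ask whether the weights can be removed, or their number much reduced, without this loss.

In this paper we show that they cannot. Say that a formulation has order $\theta$ and constant $K$ if tolerance $\varepsilon$ guarantees accuracy $(K\varepsilon)^{1/\theta}$. Under the normalizations of Section 2 the results are as follows.

- Order $1$ is attainable with $p-1$ extra variables, and order $2$ with none. In both cases $K=O(p^2)$.
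- For each $\theta\in[1,2)$ there is $c>0$ such that, for all large $p$, order $\theta$ is not attainable with $cp$ extra variables and a constant depending only on $p$. On certain polytopes with $O(k^3)$ facets the constant must grow at least like $2^k$.
- For every $p\ge4$, order $1$ with a constant depending only on $p$ requires at least $p/200$ extra variables, even when $X$ is a simplex.

The first statement follows from known techniques, and the other two are our contribution. They show that the number of extra variables in [11] is optimal up to a constant factor. We know of no earlier lower bound for d.c. formulations of these sets. In contrast to work on the best d.c. decomposition of a given function, such as [12], the bounds apply to all functions that describe the set.

We construct problems in which a line segment enters and leaves the efficient set very many times, while the gap between successive visits stays large. The construction is self-similar. It was suggested by the vertical curves of large dimension in the Heisenberg group found by Antonelli and Young [2]; a related iteration for point-line pairs appears in [8]. Obstructing a formulation by many points whose connecting segments leave the set is an idea used in [9] for mixed-integer convex formulations.

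Section 2 contains the definitions and the upper bounds. Section 3 reduces the lower bounds to the existence of certain configurations, which are constructed in Section 4. Section 5 treats the efficient set. Section 6 gives an example with four criteria and derives the bound $p/200$.

## 2. Preliminaries

We call (VP) *normalized* if $|a_i|\le1$ and $1\le b_i\le2$ on $X$ for all $i$. Write $f_i=a_i/b_i$, let $\Lambda=\{\lambda\in\mathbb R^p\mid\lambda\ge0,\ \sum_i\lambda_i=1\}$, and put

$$M_i(x,y)=a_i(x)b_i(y)-a_i(y)b_i(x),\qquad M(\lambda,x,y)=\sum_{i=1}^p\lambda_iM_i(x,y).$$

This is the function $M$ of [11]. It is affine in each of its three arguments.

**Theorem 2.1** ([10]; see [11, Theorem 2.1]). *A point $x\in X$ is weakly efficient if and only if some $\lambda\in\Lambda$ satisfies $M(\lambda,x,y)\le0$ for all $y\in X$. It is efficient if and only if such a $\lambda$ can be chosen with positive entries.*

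Hence $WE(F,X)$ is the zero set of the *gap*

$$\gamma(x)=\min_{\lambda\in\Lambda}\max_{y\in X}M(\lambda,x,y)=\max_{y\in X}\min_iM_i(x,y).$$

For a normalized problem, $0\le\gamma\le4$. Since $M_i(x,y)=b_i(x)b_i(y)(f_i(x)-f_i(y))$, the gap is then within a factor $4$ of the largest amount by which all criteria can be improved at once.

**Definition 2.1.** A *d.c. formulation* with $r$ extra variables, order $\theta\ge1$ and constant $K$ consists of a convex set $C\subset X\times[-1,1]^r$ and convex functions

$$g:C\to\mathbb R,\qquad h:X\times[-2,2]^r\to[0,1]$$

such that

(F1) for every $x\in WE(F,X)$ there is $\zeta$ with $(x,\zeta)\in C$ and $g(x,\zeta)\le h(x,\zeta)$;

(F2) $\gamma(x)^\theta\le K\max\{g(x,\zeta)-h(x,\zeta),0\}$ for all $(x,\zeta)\in C$.

These conditions imply that $WE(F,X)$ is the projection of $\{(x,\zeta)\in C\mid g\le h\}$. We denote by $r(p,\theta)$ the least $r$ for which one constant $K$ serves for all normalized problems with $p$ criteria, whatever $n$ and $X$ may be.

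**Remark 2.1.** (i) A bound on $h$ is needed, since multiplying $g$ and $h$ by a large number would decrease $K$. Nothing is assumed about the size of $g$, or about the cost of evaluating $g$ and $h$.

(ii) The larger box expresses a Lipschitz condition in $\zeta$. Suppose that $h:X\times[-1,1]^r\to[0,1]$ is convex and $L_0$-Lipschitz in $\zeta$ for the maximum norm. Then $\min_{\zeta'}\{h(x,\zeta')+L_0\|\zeta-\zeta'\|_\infty\}$ is a convex extension to the larger box with values in $[0,1+L_0]$.

(iii) Finite systems of d.c. inequalities or equalities are covered. Indeed, $\max_l(g_l-h_l)=g-h$ with $h=\sum_lh_l$ and $g=\max_l(g_l+\sum_{l'\ne l}h_{l'})$.

In the following proposition, part (i) is classical, part (ii) restates the formulation of [11], and part (iii) adapts the regularized gap function of Fukushima [5] (compare [7]).

**Proposition 2.1.** *A normalized problem has a d.c. formulation with*

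(i) $r=0$, $\theta=1$, $K=2$, *provided that $b_i\equiv1$ for all $i$;*

(ii) $r=p-1$, $\theta=1$, $K=18p^2$;

(iii) $r=0$, $\theta=2$, $K=25p^2$.

*Proof.* (i) Here $\gamma$ is concave with values in $[0,2]$. Take $C=X$, $g=1$ and $h=1-\gamma/2$.

For the other parts let $L(x)=(a_i(x),b_i(x))_{i=1}^p\in\mathbb R^{2p}$. In the Euclidean norm, both $\|L(x)\|^2$ and $\|L(x)-L(y)\|^2$ are at most $5p$ on $X$.

(ii) Put $\lambda=(\zeta_1,\dots,\zeta_{p-1},1-\sum_i\zeta_i)$, $C=\{(x,\zeta)\mid x\in X,\ \lambda\in\Lambda\}$ and $Q=2\|\lambda\|^2+2\|L(x)\|^2$. On $X\times[-2,2]^{p-1}$ we have $Q\le2(4p^2+5p)\le18p^2$.

For fixed $y\in X$, the function $M(\lambda,x,y)$ is a quadratic form in $(\lambda,L(x))$ of absolute value at most $\sqrt5\,\|\lambda\|\,\|L(x)\|\le Q$. Thus $M+Q$ is a nonnegative quadratic form, and so it is convex. It remains to take

$$h=\frac{Q}{18p^2},\qquad g=\frac{Q+\max_{y\in X}M(\lambda,x,y)}{18p^2}.$$

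(iii) Define

$$\tilde\gamma(x)=\min_{\lambda\in\Lambda}\max_{y\in X}\big\{2M(\lambda,x,y)-\|L(y)-L(x)\|^2\big\}.$$

Clearly $\tilde\gamma\le2\gamma$. Choose $y$ with $M(\lambda,x,y)\ge\gamma(x)$ for all $\lambda\in\Lambda$. Testing the maximum at $x+\beta(y-x)$ with $\beta=\gamma(x)/(5p)\le1$ gives $\tilde\gamma(x)\ge\gamma(x)^2/(5p)$.

Let $J_\lambda$ be the linear map $(a_i,b_i)_i\mapsto(-\lambda_ib_i,\lambda_ia_i)_i$, and write $v=L(x)$. Then $M(\lambda,x,y)=\langle J_\lambda v,L(y)-v\rangle$. Completing the square yields

$$\|v\|^2-\tilde\gamma(x)=\max_{\lambda\in\Lambda}\big\{\|v\|^2-\|J_\lambda v\|^2+\operatorname{dist}^2(v+J_\lambda v,L(X))\big\}.$$

Since $\|J_\lambda\|\le1$, the right side is convex and nonnegative. Take $C=X$, $g=\|v\|^2/(5p)$ and $h=g-\tilde\gamma/(5p)$. □

## 3. Lower bound method

The hard problems will be built from the following objects.

**Definition 3.1.** Let $N\ge2$ and $0<\eta\le1$. A *$(d,N,\eta)$-comb* consists of a polytope $Y$, affine maps $u,w:Y\to[-1,1]^d$, and a set $Z\subset[0,1]$ of $N$ numbers, such that

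(a) for each $z\in Z$ there is $\xi\in[-1,1]^d$ with $\xi_1=1$ and $\langle\xi,w(y)-zu(y)\rangle\ge\eta$ for all $y\in Y$;

(b) between any two elements of $Z$ there is a number $t$ such that $w(y)=tu(y)$ for some $y\in Y$.

### The Problem Associated with a Comb

Fix a comb and an integer $p\ge d+1$. Put

$$D=\Big\lfloor\frac{p-1}{d}\Big\rfloor,\qquad\varepsilon=\frac{\eta}{6d^2(D+1)}.$$

Let $\hat Y=\{(s,sy)\mid0\le s\le1,\ y\in Y\}$ be the pyramid over $Y$. The quantities $s$, $su(y)$ and $sw(y)$ are linear functions on $\hat Y$. Let

$$S=\Big\{\tau\in\mathbb R^D\ \Big|\ \tau_l\ge-2\ \ \forall l,\ \ \sum_l\tau_l\le2D\Big\},\qquad X=S\times\hat Y^D.$$

The simplex $S$ contains $[-2,2]^D$ and is contained in $[-4D,4D]^D$. Denote the three linear functions on the $l$th pyramid by $s_l,u^l,w^l$, and put $\bar s=\sum_ls_l$.

On $\mathbb R^d$ consider the linear forms

$$\ell_1(v)=\frac1{2d}\Big(v_1-2\sum_{i\ge2}v_i\Big),\qquad\ell_i(v)=\frac{v_i}{2d}\quad(i=2,\dots,d).$$

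They have absolute value at most $1$ on $[-1,1]^d$. We define $dD+1$ criteria by

$$a_{li}=\frac{3\tau_l+\ell_i(w^l)-\varepsilon\bar s}{16D},\qquad b_{li}=\frac{3+\ell_i(u^l)}2\qquad(1\le l\le D,\ 1\le i\le d),$$

$$a_0=\frac{-3\sum_l\tau_l-\varepsilon\bar s}{16D},\qquad b_0=\frac32 .$$

We add at most $d-1$ copies of $a_0/b_0$ to obtain exactly $p$ criteria. The resulting problem is normalized.

For $t\in S$, let $x(t)\in X$ be the point with $\tau=t$ and all other coordinates zero.

**Lemma 3.1.** (i) *If $t\in Z^D$, there is $\lambda\in\Lambda$, with all entries at least $1/(6p)$, such that $M(\lambda,x(t),y)\le0$ for all $y\in X$.*

(ii) *The segment joining two distinct points of $Z^D$ contains a point $t$ with $\gamma(x(t))\ge\eta/(128p^2)$.*

*Proof.* Let $\tau,s_l,u^l,w^l$ be evaluated at a point $y\in X$. Direct substitution gives

$$\frac{32D}3M_{li}(x(t),y)=3(t_l-\tau_l)-\ell_i(w^l-t_lu^l)+\varepsilon\bar s,\tag{1}$$

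$$\frac{32D}3M_0(x(t),y)=-3\sum_l(t_l-\tau_l)+\varepsilon\bar s.\tag{2}$$

(i) Let $\xi^l$ be the vector given by (a) for $z=t_l$. Put $\omega_{l1}=1$, $\omega_{li}=2+\xi^l_i$ for $i\ge2$, and $\omega_l=\sum_i\omega_{li}\le3d$. Then

$$\sum_i\omega_{li}\ell_i(v)=\frac{\langle\xi^l,v\rangle}{2d}\qquad\forall v\in\mathbb R^d.$$

Give the criterion $(l,i)$ the weight $\omega_{li}/((D+1)\omega_l)$. Divide the remaining weight $1/(D+1)$ equally among $a_0/b_0$ and its copies. Every weight is at least $1/(3d(D+1))\ge1/(6p)$.

In the weighted sum of (1) and (2), the terms $t_l-\tau_l$ cancel. By (a) we have $\langle\xi^l,w^l-t_lu^l\rangle\ge\eta s_l$. Therefore

$$\frac{32D}3M(\lambda,x(t),y)=\varepsilon\bar s-\sum_l\frac{\langle\xi^l,w^l-t_lu^l\rangle}{2d(D+1)\omega_l}\le\Big(\varepsilon-\frac{\eta}{6d^2(D+1)}\Big)\bar s=0.$$

(ii) The two points differ in some coordinate $l$. By (b), the segment contains a point $t$ such that $w(y^0)=t_lu(y^0)$ for some $y^0\in Y$. Let $y\in X$ have $\tau=t$, the component $(1,y^0)$ in the $l$th pyramid, and zero in the other pyramids. All the right sides of (1) and (2) then equal $\varepsilon$. Hence

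$$\gamma(x(t))\ge\frac{3\varepsilon}{32D}=\frac{\eta}{64d^2D(D+1)}\ge\frac{\eta}{128p^2}.\qquad□$$

### A Packing Estimate

The next lemma is a form of the argument used by Dudley [4] to approximate convex bodies.

**Lemma 3.2.** *Let $h:[-2,2]^e\to[0,1]$ be convex. Among any $R\ge2$ points of $[-1,1]^e$ there are two, $z$ and $z'$, such that*

$$\beta h(z)+(1-\beta)h(z')-h(\beta z+(1-\beta)z')\le4eR^{-2/e}\qquad\forall\beta\in[0,1].$$

*Proof.* Choose a subgradient $v$ of $h$ at each of the given points $z$. A unit step from $z$ along a coordinate axis stays in $[-2,2]^e$. Hence $|v_i|\le1$ for all $i$, and $z+v\in[-2,2]^e$.

Let $j=\lceil R^{1/e}\rceil-1$, so that $j^e<R$ and $j\ge R^{1/e}/2$. Divide $[-2,2]^e$ into $j^e$ cubes of side $4/j$. Two of our points have $z+v$ and $z'+v'$ in the same cube, and so

$$\langle v-v',z-z'\rangle\le\tfrac14\|(z+v)-(z'+v')\|^2\le4e/j^2\le16eR^{-2/e}.$$

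By the subgradient inequalities at $z$ and $z'$, the expression in the lemma is at most $\beta(1-\beta)\langle v-v',z-z'\rangle$. □

**Theorem 3.1.** *Let a $(d,N,\eta)$-comb be given, let $p\ge d+1$, and let $D=\lfloor(p-1)/d\rfloor$.*

(i) *Every d.c. formulation of the associated problem with $r$ extra variables, order $\theta$ and constant $K$ satisfies*

$$K\ge\frac1{4(D+r)}\Big(\frac{\eta}{128p^2}\Big)^\theta N^{2D/(D+r)}.\tag{3}$$

(ii) *If $Y$ is the convex hull of $q$ points, then (3) also holds for a normalized problem with $p$ criteria on the unit simplex with $(D+1)(1+Dq)$ vertices.*

*Proof.* (i) For each $t\in Z^D$ the point $x(t)$ is efficient, by Lemma 3.1(i). By (F1) there is $\zeta(t)$ such that $(x(t),\zeta(t))\in C$ and $g\le h$ at this point.

Apply Lemma 3.2, with $e=D+r$, to the convex function $(t,\zeta)\mapsto h(x(t),\zeta)$ and the $N^D$ points $(t,\zeta(t))$. We obtain two of these points, and the segment joining the corresponding points of $C$ lies in $C$. On this segment $g$ lies below its chord, which in turn lies below the chord of $h$. Consequently

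$$g-h\le4(D+r)N^{-2D/(D+r)}$$

on the whole segment. By Lemma 3.1(ii), the segment contains a point with gap at least $\eta/(128p^2)$. Condition (F2) at that point gives (3).

(ii) Consider the points of $X$ for which $\tau$ is a vertex of $S$ and at most one pyramid component is nonzero, that component being $(1,y)$ with $y$ one of the $q$ points. There are $(D+1)(1+Dq)$ of them. Map the vertices of a unit simplex to these points, extend the map affinely, and compose the criteria with it.

The image of the map lies in $X$. It contains the points $x(t)$ and the points $y$ used in Lemma 3.1(ii). Barycentric coordinates in $S$ give a preimage of $x(t)$ that is affine in $t$. Thus Lemma 3.1 and the proof of (i) apply to the new problem. □

**Remark 3.1.** The proof is unchanged if $C$ and $g$ involve any number of further variables. Only the extra variables on which $h$ depends need to be counted in $r$.

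## 4. Self-similar construction

For $r=0$ and $\theta=1$, the bound (3) is useful when $\eta$ is much larger than $N^{-2}$. To reach every $\theta<2$ we need $\eta$ close to $N^{-1}$, with $d$ fixed as $N$ grows. We achieve this by extending a comparison of letters to a comparison of words.

Let $\mathcal A=\{0,\dots,m-1\}$. Suppose that $\kappa:\mathcal A^2\to\mathbb Z$ has the following properties.

- $\kappa(\mu,\nu)$ has the same sign as $\nu-\mu$; in particular $\kappa(\mu,\mu)=0$.
- $\kappa(\mu,\nu)$ is nonincreasing in $\mu$ and nondecreasing in $\nu$. It varies by at most $H$ when either argument is fixed.
- $\kappa(\mu,\nu)=\kappa_1(\mu)+\kappa_2(\nu)+\sum_{e=1}^{d-2}\phi_e(\mu)\chi_e(\nu)$ for some real functions on $\mathcal A$.

Fix $\rho\in(0,1)$. For words $\sigma,\alpha\in\mathcal A^k$ define

$$W(\sigma,\alpha)=\sum_{i,j=1}^k\rho^{i+j}\kappa(\sigma_i,\alpha_j)-\sum_{i<j}\rho^{i+j}\big[\kappa(\alpha_i,\alpha_j)+\kappa(\sigma_j,\sigma_i)\big].$$

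**Lemma 4.1.** (i) *We have $W=\sum_{i=1}^kW_i$ with*

$$W_i=\operatorname{sgn}(\alpha_i-\sigma_i)\sum_{j\ge i}\rho^{i+j}c_{ij}.$$

*Here $c_{ij}\ge0$ depends only on the letters in positions $i$ and $j$, $c_{ii}\ge1$, and*

$$\sum_{j\ge i}\rho^{i+j}\max c_{ij}\le H\,\frac{1+\rho}{1-\rho}\,\rho^{2i}.\tag{4}$$

(ii) *There are a number $B\ge1$, independent of $k$, and maps $\xi,U:\mathcal A^k\to[-1,1]^d$ such that $\xi_1\equiv1$ and*

$$W(\sigma,\alpha)=B^2\langle\xi(\sigma),U(\alpha)\rangle.$$

*Each coordinate of $U$ is a sum of functions of at most two letters whose supremum norms add up to at most $1$.*

*Proof.* (i) The diagonal terms of $W$ are $\rho^{2i}\kappa(\sigma_i,\alpha_i)$. For $i<j$, the terms involving positions $i$ and $j$ add up to $\rho^{i+j}$ times

$$[\kappa(\sigma_i,\alpha_j)-\kappa(\alpha_i,\alpha_j)]+[\kappa(\sigma_j,\alpha_i)-\kappa(\sigma_j,\sigma_i)].$$

By monotonicity, each bracket equals $\operatorname{sgn}(\alpha_i-\sigma_i)$ times a number in $[0,H]$. So we may take $1\le c_{ii}\le H$ and $0\le c_{ij}\le2H$, which gives (4).

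(ii) The third property of $\kappa$ gives

$$W(\sigma,\alpha)=V_1(\sigma)+V_2(\alpha)+\sum_{e=1}^{d-2}\Phi_e(\sigma)\Psi_e(\alpha),$$

where $\Phi_e(\sigma)=\sum_i\rho^i\phi_e(\sigma_i)$ and $\Psi_e(\alpha)=\sum_j\rho^j\chi_e(\alpha_j)$. Each of $V_1,V_2,\Phi_e,\Psi_e$ is a sum of functions of at most two letters. Since the geometric series converge, the supremum norms in each sum add up to at most some $B\ge1$ independent of $k$. Take

$$\xi=\Big(1,\frac{V_1}B,\frac{\Phi_1}B,\dots,\frac{\Phi_{d-2}}B\Big),\qquad U=\Big(\frac{V_2}{B^2},\frac1B,\frac{\Psi_1}B,\dots,\frac{\Psi_{d-2}}B\Big).\qquad□$$

To keep the number of facets small, we replace probability distributions on words by a relaxation of the Sherali–Adams type [13].

**Lemma 4.2.** *For each $m\ge2$ there is $B\ge1$ such that, for every $k\ge4$, there is a comb with*

$$d=m+2,\qquad N=m^{k-1},\qquad\eta=\frac{(100m)^{-k}}{8B^2},$$

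*whose polytope has at most $(km)^3$ facets.*

*Proof.* Apply Lemma 4.1 with $\kappa(\mu,\nu)=\operatorname{sgn}(\nu-\mu)$, $H=2$, $d=m+2$ and $\rho=1/5$. The right side of (4) is then $3\cdot25^{-i}$. Put

$$T(\alpha)=\sum_{l=1}^k(4m)^{-l}\alpha_l\in[0,1/4].$$

This function is strictly increasing in the lexicographic order. Let $\Omega_0$ and $\Omega_1$ be the sets of words with last letter $0$ and $1$, respectively, and let $Z=T(\Omega_1)$.

Call a function on $\Omega_0$ *local* if it depends on at most three letters, and let $\mathcal F$ be the linear span of the local functions. Let $Y$ be the set of linear functionals $\pi$ on $\mathcal F$ such that $\pi(1)=1$ and $\pi(\varphi)\ge0$ for every nonnegative local $\varphi$.

It suffices to impose the last condition on the indicator functions obtained by fixing three letters, and there are at most $(km)^3$ of these. Moreover $|\pi(\varphi)|\le\max|\varphi|$ for every local $\varphi$. Hence $Y$ is a polytope with at most $(km)^3$ facets. Put

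$$u(\pi)=\pi(U),\qquad w(\pi)=\pi(TU),$$

where $\pi$ acts coordinatewise. By Lemma 4.1(ii), these maps are well defined and take values in $[-1,1]^d$.

Between two words of $\Omega_1$ there is a word $\alpha\in\Omega_0$. Evaluation at $\alpha$ belongs to $Y$ and satisfies $w=T(\alpha)u$. This proves (b).

To prove (a), fix $\sigma\in\Omega_1$ and $\pi\in Y$. Regard $\Delta_i=\alpha_i-\sigma_i$ and $W_i$ as functions of $\alpha\in\Omega_0$, and put $P_i=\pi(|\Delta_i|)$. Then $P_i\ge0$ and $P_k=1$. We claim that

$$\pi(\Delta_lW_i)\ge\begin{cases}25^{-i}P_i&\text{if }l=i,\\-3(m-1)\,25^{-i}P_i&\text{if }l>i,\\-3\cdot25^{-i}P_l&\text{if }l<i.\end{cases}\tag{5}$$

Indeed, consider the term $c_{ij}\Delta_l\operatorname{sgn}\Delta_i$.

- For $l=i$ it is nonnegative, and it is at least $|\Delta_i|$ when $j=i$.
- For $l>i$ it is at least $-(m-1)|\Delta_i|\max c_{ij}$.
- For $l<i$ it is at least $-|\Delta_l|\max c_{ij}$.

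Each of these inequalities involves only the letters in positions $l,i,j$, so it is preserved by $\pi$. Summing over $j$ and using (4) proves (5).

Multiply (5) by $(4m)^{-l}$, sum over $l$ and $i$, and collect the coefficient of each $P_i$. We obtain

$$\begin{aligned}B^2\langle\xi(\sigma),w(\pi)-T(\sigma)u(\pi)\rangle&=\sum_{l,i}(4m)^{-l}\pi(\Delta_lW_i)\\&\ge\sum_i(100m)^{-i}P_i\Big(1-\frac{3(m-1)}{4m-1}-\frac3{24}\Big)\\&\ge\frac{(100m)^{-k}}8 .\end{aligned}$$

This is (a). □

**Theorem 4.1.** *Let $1\le\theta<2$. There are $c>0$ and $p_0$, depending only on $\theta$, with the following property. For all $p\ge p_0$ and $k\ge4$ there is a normalized problem with $p$ criteria, on a polytope with at most $c_1k^3$ facets, such that every d.c. formulation of order $\theta$ with at most $cp$ extra variables has*

$$K\ge c_2\,2^k.$$

*Here $c_1,c_2>0$ depend only on $p$ and $\theta$. Consequently, for $p\ge p_0$,*

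$$cp<r(p,\theta)\le p-1,\qquad\text{whereas}\qquad r(p,2)=0.$$

*Proof.* Put $\theta'=1+\theta/2\in(\theta,2)$, and choose $m$ so large that $m^{\theta'}\ge2(100m)^\theta$. Let

$$d=m+2,\qquad p_0=d+1,\qquad c=\frac{2/\theta'-1}{2d}.$$

Take the problem associated with the comb of Lemma 4.2. Its polytope has at most $D+1+D((km)^3+1)$ facets.

We have $p\le d(D+1)\le2dD$. Thus $r\le cp$ implies $r\le(2/\theta'-1)D$, that is, $2D/(D+r)\ge\theta'$. Also $D+r\le2p$. Now (3) gives

$$K\ge c_2\Big(\frac{m^{\theta'}}{(100m)^\theta}\Big)^k\ge c_2\,2^k.$$

Letting $k\to\infty$ shows that $r(p,\theta)>cp$. The remaining assertions follow from Proposition 2.1, since $\gamma^\theta\le4\gamma$. □

## 5. The efficient set case

The set $E(F,X)$ need not be closed. For this reason, optimization over it is approximated in [11, Section 5] by restricting the weights to

$$\Lambda_\delta=\{\lambda\in\Lambda\mid\lambda_i\ge\delta\ \ \forall i\},\qquad0<\delta\le1/p.$$

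The feasible points of the restricted problem form the zero set $E_\delta\subset E(F,X)$ of the function

$$\gamma_\delta(x)=\min_{\lambda\in\Lambda_\delta}\max_{y\in X}M(\lambda,x,y).$$

We define a d.c. formulation of $E_\delta$ by writing $E_\delta$ and $\gamma_\delta$ in place of $WE(F,X)$ and $\gamma$ in Definition 2.1. The next proposition shows that this restriction does not remove the obstruction.

**Proposition 5.1.** (i) *For every normalized problem, parts* (ii) *and* (iii) *of Proposition 2.1 hold for formulations of $E_\delta$.*

(ii) *Theorem 3.1 remains valid if* (F1) *is required only for $x\in E_{1/(6p)}$. In particular, its bound holds when* (F1) *is required only on $E(F,X)$, and it holds for formulations of $E_\delta$ with $\delta\le1/(6p)$.*

*Proof.* (i) Replace $\Lambda$ by $\Lambda_\delta$ in the proof of Proposition 2.1. The point $y$ needed in part (iii) exists by the minimax theorem.

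(ii) Condition (F1) was used only at the points $x(t)$ with $t\in Z^D$. By Lemma 3.1(i), these belong to $E_{1/(6p)}$. For $\delta\le1/(6p)$ we have $E_{1/(6p)}\subset E_\delta$. Finally, $\gamma_\delta\ge\gamma$, so (F2) for $\gamma_\delta$ implies (F2) for $\gamma$. □

## 6. Example with four criteria

The number $p_0$ in Theorem 4.1 is large. We now give a comb with $d=3$, which shows that the obstruction is already present with four criteria.

Let

$$z_0(\nu)=\Big\lfloor\frac{3\nu+2}4\Big\rfloor,\qquad z_1(\nu)=\Big\lfloor\frac{3\nu}4\Big\rfloor,\qquad\chi=z_0-z_1\in\{0,1\}.$$

Put $\phi(\mu)=0$ for $\mu\equiv0,1\pmod4$ and $\phi(\mu)=1$ for $\mu\equiv2,3\pmod4$. Let $\psi(\mu)=z_{\phi(\mu)}(\mu)$, and define

$$\kappa(\mu,\nu)=z_{\phi(\mu)}(\nu)-z_{\phi(\mu)}(\mu)=z_0(\nu)-\psi(\mu)-\phi(\mu)\chi(\nu).\tag{6}$$

**Table 1**

| argument | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
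| $z_0$ | 0 | 1 | 2 | 2 | 3 | 4 | 5 | 5 | 6 |
| $z_1$ | 0 | 0 | 1 | 2 | 3 | 3 | 4 | 5 | 6 |
| $\psi$ | 0 | 1 | 1 | 2 | 3 | 4 | 4 | 5 | 6 |
| $\psi+\phi$ | 0 | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 6 |

The four sequences in Table 1 are nondecreasing, and each increases by $3$ when its argument increases by $4$. Up to an additive constant, $\kappa(\mu,\cdot)$ is one of the first two sequences, and $-\kappa(\cdot,\nu)$ is one of the last two. The sequence $z_{\phi(\mu)}$ takes its value at $\mu$ nowhere else, so $\kappa(\mu,\nu)$ has the sign of $\nu-\mu$.

Thus, for $m=533$, the function (6) has the properties required in Section 4 with $H=399$ and $d=3$. The gain comes from the fact that $H$ is only about $3m/4$.

**Theorem 6.1.** (i) *For each $k\ge1$ there is a normalized problem with four criteria, on the unit simplex with $533^k+1$ vertices, such that every d.c. formulation of order $1$ without extra variables has $K\ge c_3(533/441)^k$. Here $c_3>0$ is an absolute constant.*

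(ii) *For every $p\ge4$,*

$$p/200\le r(p,1)\le p-1.$$

*The lower bound holds even if only problems on unit simplices are admitted.*

*Proof.* Apply Lemma 4.1 to (6) with $\rho=1/21$. Suppose that $\sigma$ and $\alpha$ first differ in position $i$. Then $W_j=0$ for $j<i$, and (4) gives

$$\operatorname{sgn}(\alpha_i-\sigma_i)\,W(\sigma,\alpha)\ge\rho^{2i}\Big(1-\frac{H\rho^2}{(1-\rho)^2}\Big)=\frac{441^{-i}}{400}.$$

Now let $T(\alpha)=\sum_lm^{-l}\alpha_l$. This maps the words, in lexicographic order, onto the numbers $j/m^k$ with $0\le j<m^k$. Hence

$$(T(\alpha)-T(\sigma))\,W(\sigma,\alpha)\ge\frac{(533\cdot441)^{-k}}{400}\qquad(\sigma\ne\alpha).\tag{7}$$

Let $Z$ consist of the numbers $j/m^k$ with $j$ even. Let $Y$ be the convex hull of the points $(U(\alpha),T(\alpha)U(\alpha))$ for which $m^kT(\alpha)$ is odd, and let $u,w$ be the two projections. Condition (b) is immediate, and (a) follows from (7). We obtain a comb with

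$$d=3,\qquad N=\frac{533^k+1}2,\qquad\eta=\frac{(533\cdot441)^{-k}}{400B^2},$$

whose polytope is the convex hull of $q=N-1$ points.

Put $D=\lfloor(p-1)/3\rfloor$. Theorem 3.1(ii) with $\theta=1$ gives problems on unit simplices for which

$$K\ge c(p,r)\Big(\frac{533^{2D/(D+r)}}{533\cdot441}\Big)^k,\tag{8}$$

where $c(p,r)>0$ does not depend on $k$. The case $p=4$, $D=1$, $r=0$ is (i).

The right side of (8) tends to infinity with $k$ whenever

$$\frac rD<\frac{\log533-\log441}{\log533+\log441}=0.01532\ldots\tag{9}$$

Suppose that $r<p/200$. If $r=0$, then (9) holds. Otherwise $p>200$, so $D\ge(p-3)/3>0.328\,p$ and $r/D<0.01525$. Thus (9) holds again, and no constant $K$ serves for all $k$. This proves the lower bound in (ii). The upper bound is Proposition 2.1(ii). □

**Remark 6.1.** Our results determine $r(p,\theta)$ only up to a factor depending on $\theta$, and they do not decide whether $r(p,1)=0$ for $p=2$ and $p=3$. They concern descriptions of the weakly efficient and efficient sets, and are not lower bounds on the time needed to optimize a given function over these sets.
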